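# Tight smoothed iteration bounds for bounded-step path following and for full-Newton step infeasible interior-point methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interior-point methods often tolerate much larger barrier updates than their worst-case analysis allows. We determine how far random perturbation of the data explains this. We consider linear optimization problems with $n$ variables and $n/2$ equations, whose columns have norm at most one and whose data receive Gaussian noise of relative size $\sigma$. For $2^{-\sqrt n}\le\sigma\le 1/\log n$, there are data on which, with high probability, every bounded-step path-following method needs $\Omega(\sqrt n\log(1/\sigma))$ iterations. Such a method keeps the complementarity products within a constant factor of a decreasing barrier parameter, reduces infeasibility at least at the same pace, and changes the variables by at most a constant factor per step. Its search directions are arbitrary. Short steps attain this bound. We then consider the full-Newton step infeasible method without centering steps, for a class of kernel functions that includes the logarithmic kernel and a trigonometric one. For $(\log n)/n\le\sigma\le1/\log n$, the largest fixed barrier update that keeps its iterates in the Euclidean neighborhood of the central path, with high probability for all unperturbed data, has order $(\sigma/n^2)^{1/3}$.

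**Keywords** Linear optimization · Infeasible interior-point method · Full-Newton step · Kernel functions · Smoothed analysis · Lower bounds

**Mathematics Subject Classification (2010)** 90C05 · 90C51 · 68Q25

## 1 Introduction

Feasible interior-point methods (IPMs) for linear optimization (LO) reduce the duality gap by a constant factor in $O(\sqrt n)$ iterations [20]. Infeasible IPMs, first analyzed by Kojima et al. [12], need no feasible starting point. Roos [14] gave one that uses full Newton steps and a barrier update $\theta$ of order $1/n$. On the evidence of random test problems he conjectured a bound that would permit order $1/\sqrt n$, and Gu and Roos [7] refuted it. Roos [15] later removed the centering steps, and Kheirfam and Haghighi [11] replaced the logarithmic kernel in that method by a trigonometric one. Their proof uses $\theta=1/(22n)$, while they report runs on NETLIB problems with $\theta=0.2$. They attribute the difference to the worst-case nature of the analysis.

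Smoothed analysis [18] is the standard test of such an explanation: an adversary chooses the data, which are then perturbed at random. Dunagan, Spielman and Teng [6] bounded the condition number of the perturbed problem, which gives $O(\sqrt n\log(n/(\sigma\epsilon)))$ expected iterations for accuracy $\epsilon$; see also [17]. This leaves the factor $\sqrt n$ untouched. They asked whether a lower bound polynomial in $n$ holds for well-conditioned problems [6, Section 1.7 of the preprint].

In the worst case, Todd and Ye [19] proved a lower bound $\Omega(n^{1/3})$ for long-step methods. Deza et al. [5] and Mut and Terlaky [13] came close to $\sqrt n$ by adding redundant constraints to Klee–Minty cubes. Allamigeon et al. [1] obtained exponential bounds from very large coefficients. Sufficiently small perturbations preserve such examples, but we know of no lower bound for IPMs under substantial noise. For the simplex method, smoothed lower bounds are given in [3, 8].

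Motivated by [6, 11], we prove three results. They concern problems with $n=2m$ variables and noise of relative size $\sigma$, as defined in Section 2.3.

- Let $2^{-\sqrt n}\le\sigma\le1/\log n$. For suitable data, with high probability, the barrier parameter has a range of ratio $\sigma^{-\Theta(1)}$ in which reduction by a certain constant factor costs $\Omega(\sqrt n)$ steps (Theorem 1). This holds from any well-centered point, for feasible and infeasible methods. We assume that the complementarity products stay below a constant multiple of the starting parameter, that infeasibility does not increase, and that no primal variable grows by more than a constant factor in one step. For this class of methods, the factor $\sqrt n$ is therefore necessary even under noise of relative size $1/\log n$.
- For $0<\sigma\le 1$, the unmodified algorithms of [11, 15] admit $\theta$ of order $(\sigma/n^2)^{1/3}$ with high probability (Theorem 2). If the unperturbed matrix has spectral norm at most one, they admit order $\sqrt{\sigma/n}$. For constant $\sigma$, the latter is the order that Roos conjectured.
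- For $(\log n)/n\le\sigma\le1/\log n$, the order $(\sigma/n^2)^{1/3}$ cannot be improved if the iterates are to stay in the Euclidean neighborhood of the central path (Theorem 3).

The idea of dragging the central path with many redundant variables is due to [5]. The new difficulty is that the noise can move the breakpoints of our instance by much more than their spacing, and that the method may choose its iterates after seeing the noise. We handle both by a counting argument. Theorem 2 rests on a spreading property of random subspaces in the spirit of Kashin [10].

We consider the pair

$$\min\{c^Tx: Ax=b,\ x\ge0\},\tag{P}$$

$$\max\{b^Ty: A^Ty+s=c,\ s\ge0\},\tag{D}$$

where $A\in\mathbb R^{m\times n}$ and $n=2m$. Operations on vectors are componentwise, $e$ is the all-one vector, and $h^-=\max\{-h,0\}$. The norm $\|\cdot\|$ is Euclidean or spectral. We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$. Throughout, $n$ is sufficiently large, and $o(1)$ refers to $n\to\infty$, uniformly in $\sigma$.

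Section 2 describes the methods and the random model. Section 3 contains the probabilistic lemmas. Section 4 proves the lower bound for path following. Section 5 determines the admissible values of $\theta$, and Section 6 concludes.

## 2 The methods and the random model

### 2.1 The infeasible iterates

Let $(x^*,y^*,s^*)$ be optimal for (P) and (D), and let $\zeta>0$ satisfy $\|x^*+s^*\|_\infty\le\zeta$. For $0\le\nu\le1$, a *$\nu$-point* is a pair $x,s>0$ such that, for some $y$,

$$A(x-\nu\zeta e)=(1-\nu)b,\qquad A^Ty+s-\nu\zeta e=(1-\nu)c.\tag{1}$$

These are the strictly feasible points of the problems $(P_\nu)$ and $(D_\nu)$ in [11, 14]. Feasible methods have $\nu=0$. The *level* of a $\nu$-point is

$$\mu=\max\{x^Ts/n,\ \nu\zeta^2\}.$$

The following inequality is standard; cf. [12, 14].

**Lemma 1** *Every $\nu$-point satisfies*

$$(1-\nu)(x^Ts^*+s^Tx^*)+\nu\zeta\,e^T(x+s)\le x^Ts+n\nu\zeta^2.$$

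*Proof* The vectors $\bar x=(1-\nu)x^*+\nu\zeta e$ and $\bar s=(1-\nu)s^*+\nu\zeta e$ satisfy (1). Hence $(x-\bar x)^T(s-\bar s)=0$. Expand this identity and use $\bar x^T\bar s\le n\nu\zeta^2$. □

### 2.2 The steps

By a *kernel* we mean a $C^2$ function $\phi$ on $(0,\infty)$ with $(t-1)\phi'(t)\ge0$ and $0<\phi''(1)<4$. The logarithmic kernel has $\phi''(1)=2$. The kernel used in [11],

$$\phi(t)=\frac{(t-1)^2}2+\frac{(t-1)^2}{2t}+\frac18\tan^2\frac{\pi(1-t)}{4t+2},$$

has $\phi''(1)=2+\pi^2/144$.

The *full-step algorithm* starts at $(x,y,s)=(\zeta e,0,\zeta e)$ with $\nu=1$. Put $r_b=b-\zeta Ae$ and $r_c=c-\zeta e$. Each iteration sets $v=\sqrt{xs/(\nu\zeta^2)}$ and solves

$$A\Delta x=\theta\nu r_b,\qquad A^T\Delta y+\Delta s=\theta\nu r_c,\qquad \frac{\Delta x}x+\frac{\Delta s}s=-\frac{\phi'(v)}v.\tag{2}$$

It then takes the full step and replaces $\nu$ by $(1-\theta)\nu$. We measure proximity by $\|v^2-e\|$. Near $v=e$ this is equivalent, up to constants, to the measure in [11].

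Our first lower bound uses only bounds on the growth of $x$ and on the products $xs$. The next lemma shows how these bounds arise.

**Lemma 2** *Consider a step from $(x,s)>0$ to $(x^+,s^+)>0$. Let $R\ge1$ and $\mu'\ge0$.*

*(a) Put $g=x^+/x+s^+/s-2e$. Suppose that $g\le Re$, and that $g_i\le0$ whenever $x_is_i>\mu'$. Then $x^+\le(2+R)x$ and $x^+s^+\le\max\{xs,(1+R/2)^2\mu'e\}$.*

*(b) If the products at the midpoint of the step are at most $Rxs$, then $x^+\le4Rx$.*

*Proof* Part (a) follows from $s^+>0$ and $x^+s^+\le xs(e+g/2)^2$. Part (b) follows from $x^+s\le(x+x^+)(s+s^+)\le4Rxs$. □

A kernel step of length $\alpha$ with target $\mu'$ has $g=-\alpha\phi'(v)/v$, where $v=\sqrt{xs/\mu'}$. In particular, (a) holds with $R=1/\gamma$ for a classical Newton step with $\alpha\le1$ and $\mu'\le x^Ts/n$, taken in the wide neighborhood $xs\ge\gamma(x^Ts/n)e$. Part (b) does not depend on how the direction is computed.

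### 2.3 The random model

*Base data* are a matrix $\hat A$ whose columns have norm at most $1$, and vectors $\hat b,\hat c$ of norm at most $\sqrt m$. The *smoothed instance* is

$$A=\hat A+\frac{\sigma}{\sqrt m}G,\qquad b=\hat b+\sigma G_b,\qquad c=\hat c+\sigma G_c,$$

where $G,G_b,G_c$ have independent standard normal entries. Each column of $A$ thus receives noise of norm about $\sigma$.

Dividing $b$ and $c$ by $\sqrt m$ only rescales the iterates. It gives the usual model, in which all entries receive noise of the same standard deviation $\sigma/\sqrt m$.

The Gaussian norm bound $\Pr(\|G\|>\sqrt m+\sqrt n+t)\le \exp(-t^2/2)$ of [4] gives

$$\Pr(\|A-\hat A\|>3\sigma)\le \exp(-m/6).\tag{3}$$

## 3 Technical results

Both lower bounds use base data of the form $\hat A=[I\ \ \hat T]$ and $\hat c=(0,\hat\chi)$. Partition $A=[A_B\ A_N]$ in the same way, and put

$$T=A_B^{-1}A_N,\qquad F=T-\hat T,\qquad \beta=A_B^{-1}b,\qquad \chi=c_N-T^Tc_B.$$

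With $\xi=\nu\zeta$ and $\lambda=s_B$, system (1) becomes

$$x_B-\xi e+T(x_N-\xi e)=(1-\nu)\beta,\tag{4}$$

$$s_N-\xi e-T^T(\lambda-\xi e)=(1-\nu)\chi.\tag{5}$$

**Lemma 3** *Let $\sigma\le1/\log n$ and $\eta=C_0\sigma\sqrt{\log n}$, where $C_0$ is a large absolute constant. With probability at least $1-n^{-2}$:*

- *$\|A-\hat A\|\le3\sigma$;*
- *all entries of $A_B^{-1}-I$ and of $F$ are at most $\eta/\sqrt m$ in absolute value;*
- *$\|\beta-\hat b\|_\infty\le\eta$ and $\|\chi-\hat\chi\|_\infty\le\eta$.*

We call an instance with these properties *typical*.

*Proof* Write $A_B=I+E$. Let $E_i$ be row $i$ of $E$, and let $B_i=A_B-e_iE_i$. For a fixed vector $f$, the Sherman–Morrison formula gives

$$e_i^T(A_B^{-1}-I)f=-E_iA_B^{-1}f=-\frac{E_iB_i^{-1}f}{1+E_iB_i^{-1}e_i}.$$

Outside the event in (3), we have $\|B_i^{-1}\|\le2$ and $\|A_B^{-1}\|\le2$. The row $E_i$ is independent of $B_i$. Given $B_i$ with $\|B_i^{-1}\|\le2$, the variable $E_iB_i^{-1}f$ is centered normal with standard deviation at most $2\sigma\|f\|/\sqrt m$. The same applies with $e_i$ in place of $f$. So the displayed quantity is $O(\sigma\|f\|\sqrt{(\log n)/m})$, except with probability $n^{-5}$. Apply this with $f$ a unit coordinate vector, a column of $\hat T$, or $\hat b$.

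It remains to bound $A_B^{-1}(A_N-\hat T)$, $A_B^{-1}(b-\hat b)$ and $\chi-\hat\chi$. Given $A_B$, the entries of the first two are centered normal, with standard deviations at most $2\sigma/\sqrt m$ and $2\sigma$. Once the bound on $F$ holds, the columns of $T$ have norm at most $2$. Given $A$, the entries of $\chi-\hat\chi$ are then centered normal with standard deviation at most $3\sigma$. A union bound over $O(n^2)$ events completes the proof. □

The next lemma combines a net with the distance-to-a-subspace argument of [16].

**Lemma 4** *Let $X$ be a $k\times l$ matrix with independent normal entries of variance one and arbitrary means. Let $d=k-l+1\ge1$. For $t>0$, its smallest singular value satisfies*

$$\Pr\big(s_{\min}(X)\le t\sqrt d/2\big)\le3^l(2t)^d.$$

*Proof* Fix a unit vector $f$. Then $\min\{\|Xu\|:f^Tu=1\}$ is the distance from $Xf$ to the subspace $X(f^\perp)$, which is independent of $Xf$. Conditionally, this distance is the norm of a $d$-dimensional normal vector with identity covariance. That vector has density at most $(2\pi)^{-d/2}$, so its norm is at most $t\sqrt d$ with probability at most $(2t)^d$.

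The unit sphere has a $1$-net of size at most $3^l$, and every unit vector $u$ has $f^Tu\ge1/2$ for some $f$ in the net. Take a union bound over the net. □

**Lemma 5** *Let $\hat A$ be any base matrix and let $0<\sigma\le1$. With probability at least $1-2\exp(-m/6)$, the matrix $A$ has rank $m$ and the following holds. For every index set $J$ with $|J|\le m/4$, and every $u$ in $\ker A$ or in $\operatorname{range}A^T$,*

$$\|u\|_\infty=O(\|u_{J^c}\|/\sigma).$$

*If $\|\hat A\|\le1$, the same bound holds for $\|u\|$.*

*Proof* The squared singular values of $\hat A$ sum to at most $2m$, so at least $m/2$ of the singular values are at most $2$. Let the rows of $\Pi$ be the corresponding left singular vectors. Outside the event in (3), $\|\Pi A\|\le5$ and the columns of $A$ have norm at most $4$.

Apply Lemma 4 to $A_{J^c}^T$ and to $\Pi A_J$, both multiplied by $\sqrt m/\sigma$. In both cases $l\le m$ and $d\ge m/4$. For a small absolute constant $t$, we may take a union bound over all $J$. Except with probability $\exp(-m)$, all the matrices $A_{J^c}^T$ and $\Pi A_J$ then have smallest singular value at least $t\sigma/4$.

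If $u=A^Ty$, then $\|u_{J^c}\|\ge t\sigma\|y\|/4$ and $\|u\|_\infty\le4\|y\|$. When $\|\hat A\|\le1$, we also have $\|u\|\le4\|y\|$. If $Au=0$, then

$$t\sigma\|u_J\|/4\le\|\Pi A_Ju_J\|=\|\Pi A_{J^c}u_{J^c}\|\le5\|u_{J^c}\|.$$

This proves the lemma. □

## 4 Analysis of path following

Fix $0<\gamma\le1$ and $\Gamma\ge2$, and let $2^{-\sqrt n}\le\sigma\le1/\log n$. In this section the constants in $O(\cdot)$ are absolute, and $n$ is large in terms of $\gamma$ and $\Gamma$.

### 4.1 The instance

Put

$$K=\lfloor\sqrt m\rfloor,\quad L=\lfloor\tfrac17\log_2(1/\sigma)\rfloor,\quad \varrho=2^{-L},\quad M=K(L-1),\quad\kappa=\sqrt{M+1}.$$

Then $\varrho=o(1)$, $M\le m/4$, and $\eta\le C_0\sqrt\sigma\le\varrho^3$.

Number the rows $0,\dots,m-1$. Give the rows $1,\dots,M$ *weights* $w_i$, using each of the values $2^{-2},\dots,2^{-L}$ exactly $K$ times. Choose $\hat b_i\in[2w_i,3w_i]$ for these rows. The base problem is

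$$\begin{aligned}\min\quad&K\varrho\,t+\tfrac K2z_0+\sum_{i=1}^Mw_iz_i\\ \text{s.t.}\quad&q_0+\dots+q_{m-M-2}-t=-\varrho,\\ &p_i-z_i+t=\hat b_i\qquad(1\le i\le M),\\ &p_i=1\qquad\qquad\qquad(M<i<m).\end{aligned}\tag{6}$$

Its $2m$ nonnegative variables are the $q_j$, the $p_i$, the $z_i$, and $\kappa t$. The scaling by $\kappa$ gives the last column norm one. We have $\|\hat b\|\le\sqrt m$ and $\|\hat c\|^2\le m/4+2K\le m$. The variables $q_0,p_1,\dots,p_{m-1}$ form the identity block and have cost zero, so Lemma 3 applies.

In effect, (6) minimizes a convex piecewise linear function of $t$ with $K$ breakpoints on each dyadic scale. The barrier terms of the $q_j$ push $t$ away from its optimal value, so the central path must pass the breakpoints.

Write $Q=\sum_jq_j$ and $h_i=p_i-z_i$ for $1\le i\le M$. Let $s[\cdot]$ denote the dual slack of a variable, so that $\lambda_0=s[q_0]$ and $\lambda_i=s[p_i]$. We also need three pieces of (4), each restricted to the rows $1,\dots,M$:

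- $\beta^\circ$, the corresponding part of $\beta$;
- $a$, the vector of coefficients of $t$;
- $F^\circ$, the block of $F$ in the columns of $z_1,\dots,z_M$.

In a typical instance, the coefficient of $t$ in every row of (4) is within $\eta$ of its value in (6). In particular,

$$\|a-e\|_\infty\le\eta,\qquad \|F^\circ\|_{\infty\to\infty}\le L\eta\le\varrho^2.\tag{7}$$

**Lemma 6** *A typical instance has a unique optimal solution. It satisfies*

$$s^*[q_j]\ge K\varrho/2,\qquad s^*[z_0]\ge K/3,$$

$$p_i^*,\ s^*[z_i]\ge w_i/2\quad(1\le i\le M),\qquad p_i^*\ge1/2\quad(i>M).$$

*In particular, $\zeta\ge K/3$.*

*Proof* Use (4) and (5) with $\nu=0$. Set all $q_j$ and $z_i$ to zero. Row $0$ gives $t=\varrho+O(\eta)$. The other rows give $p_i=\hat b_i-\varrho+O(\eta)$ for $i\le M$, and $p_i=1+O(\eta)$ for $i>M$.

Next set the slacks of $\kappa t$ and of all $p_i$ to zero. The column of $\kappa t$ gives $\lambda_0=K(\varrho+O(\eta))$. The other columns give $s[q_j]=\lambda_0+O(\eta)$, $s[z_0]=K/2+O(\eta)$ and $s[z_i]=w_i+O(\eta)$.

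This pair is feasible and strictly complementary, and it is determined by its zero pattern. Hence it is the unique optimal pair. □

### 4.2 Estimates at a single point

**Lemma 7** *Let the instance be typical and let $\varrho\le r\le1$. Every $\nu$-point of level at most $r^2/K$ has the following properties.*

*(a) $t=O(r)$, $t=(1+O(\eta))Q+O(\varrho+r^2)$, and $s[q_j]=O(Kr)$ for all $j$.*

*(b) $h_i=\hat b_i-a_it+O(\varrho^2+r/K)$ for $1\le i\le M$.*

*(c) If also $xs\le(r^2/K)e$, then $\min\{p_i,z_i\}\le4r^2/(Kw_i)$ for $1\le i\le M$, and*

$$\|h-\beta^\circ+ta+F^\circ h^-\|_\infty=O(r/K).$$

*Proof* Since $\zeta\ge K/3$, we have $\nu\le\xi\le3r^2/K^2$, and so $n\xi=O(r^2)$. Lemmas 1 and 6 give

$$K\varrho Q+Kz_0+\sum_{i=1}^Mw_i(z_i+\lambda_i)+\sum_{i>M}\lambda_i=O(Kr^2).\tag{8}$$

Thus the $q_j$, the $z_i$, and the $\lambda_i$ with $i\ge1$ have sum $O(K/\varrho)$. Through $F$, these variables and their shifts by $\xi$ contribute $O(\eta/\varrho)=O(\varrho^2)$ to each equation of (4) and (5).

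*Primal equations.* Row $0$ of (4) now gives the relation between $t$ and $Q$ in (a). Rows $1,\dots,M$ give (b). Choose a weight in $[r/4,r]$. By (8), one of the $K$ rows of that weight has $z_i=O(r)$. Since $h_i\ge-z_i$, part (b) gives $t=O(r)$. Hence $Q=O(r)$.

Also $z_0=O(r^2)$ by (8). So the $q_j$, $z_0$ and all the shifts contribute only $O(r/K)$ to rows $1,\dots,M$. With $z=(z_1,\dots,z_M)$, this gives

$$\|h-\beta^\circ+ta+F^\circ z\|_\infty=O(r/K).\tag{9}$$

*Dual equations.* Multiply the equation of (5) for the variable $\kappa t$ by $\kappa$, and use $s[\kappa t]>0$. We obtain

$$\lambda_0\le2\sum_{i=1}^M\lambda_i+O(Kr).\tag{10}$$

Hence $\lambda_0=O(K/\varrho)$, and its contribution through $F$ is also $O(\varrho^2)$. The other columns now give

$$s[q_j]=\lambda_0+O(\varrho^2),\qquad \lambda_i+s[z_i]=(1-\nu)w_i+2\xi+O(\varrho^2)\quad(1\le i\le M).\tag{11}$$

By (8), the rows with $w_i>r$ contribute $O(Kr)$ to the sum in (10). The remaining rows have $\lambda_i\le2w_i+2\xi$ by (11), so they also contribute $O(Kr)$. Thus $s[q_j]=O(Kr)$, which completes (a).

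By (11), one of $\lambda_i$ and $s[z_i]$ is at least $w_i/4$. This gives the first claim of (c). Finally, $z_i=h_i^-+\min\{p_i,z_i\}$. By (7), replacing $z$ with $h^-$ in (9) costs at most $4\varrho r^2/K$. □

### 4.3 Short sequences are rare

Put $\mu_-=\varrho^{3/2}/K$ and $\mu_+=\varrho^{1/2}/K$. Consider $\nu_k$-points $(x^k,s^k)$ with levels $\mu_k$ such that, for all $k$,

$$\begin{gathered}\mu_-\le\mu_0\le\mu_+,\qquad x^0s^0\ge\gamma\mu_0e,\\ x^ks^k\le\Gamma\mu_0e,\qquad x^{k+1}\le\Gamma x^k,\qquad\nu_{k+1}\le\nu_k.\end{gathered}\tag{12}$$

Only the first point is required to have products bounded from below.

For a weight $w$, let $\delta_w=C_1w/K$, where $C_1=C_1(\gamma,\Gamma)$ is fixed in the next lemma. Say that $w$ is *$J$-covered* if there are $J$ pairs $(t,h)\in[0,K\delta_w]\times\mathbb R^M$ with two properties. First, each pair satisfies

$$\|h-\beta^\circ+ta+F^\circ h^-\|_\infty\le\delta_w.\tag{13}$$

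Second, every row $i$ of weight $w$ has $0\le h_i\le\delta_w$ in one of the pairs. We call that pair a *witness* for $i$.

**Lemma 8** *There are $\Lambda=O(\gamma^{-2})$ and $C_1=O(\Gamma^2\gamma^{-2})$ with the following property. If a typical instance has a sequence satisfying (12) with $\mu_J\le\mu_0/\Lambda$, then some weight is $J$-covered.*

*Proof* Write $\mu_0=r_0^2/K$, so that $\varrho^{3/4}\le r_0\le\varrho^{1/4}$. Apply Lemma 7(a) to the first point with $r=r_0$. There are at least $m/2$ variables $q_j$, and each is at least $\gamma\mu_0/O(Kr_0)$. Since $\varrho+r_0^2=o(r_0)$, we get $t^0\ge c_1\gamma r_0$ for an absolute constant $c_1\in(0,1]$.

Choose the weight $w$ with $c_1\gamma r_0/16<w\le c_1\gamma r_0/8$. Then $t^0\ge8w$, and Lemma 7(b) gives $h_i^0<0$ for all rows of weight $w$.

Apply Lemma 7 to the point with index $J$, using $r=r_0/\sqrt\Lambda$. If $\Lambda$ is a large absolute multiple of $\gamma^{-2}$, then $t^J\le w$. Hence $h_i^J>0$ for all rows of weight $w$.

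Lemma 7, including part (c), applies to all the points with $r=\sqrt\Gamma r_0$. For a row $i$ of weight $w$, let $k\ge1$ be the first index with $h_i^k>0$. Then $p_i^{k-1}\le z_i^{k-1}$, so

$$0<h_i^k<p_i^k\le\Gamma p_i^{k-1}\le\frac{4\Gamma r^2}{Kw}.$$

Since $r/w=O(\sqrt\Gamma/\gamma)$, the pairs $(t^k,h^k)$ with $1\le k\le J$ cover $w$ for a suitable $C_1=O(\Gamma^2\gamma^{-2})$. □

**Lemma 9** *Fix a weight $w$, the noise $G,G_b,G_c$, and the entries of $\hat b$ outside the rows of weight $w$. Choose the remaining $K$ entries independently and uniformly from $[2w,3w]$. If $J\le K/(32C_1)$, then the probability that the instance is typical and $w$ is $J$-covered is at most $2^{1-K}$.*

*Proof* Suppose that $\hat b$ lies in this event. For each row $i$ of weight $w$, record $\lfloor t/\delta_w\rfloor$ for a witness of $i$. The result is a *code* in $\{0,\dots,K\}^K$ with at most $J$ distinct values. There are at most $2^{K+1}J^K$ such codes.

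Let $\hat b$ and $\hat b'$ lie in the event and have the same code. Put $D=\|\hat b-\hat b'\|_\infty$. Both instances have the same matrix $A$, and hence the same $a$ and $F^\circ$. The vector $\hat b-\hat b'$ has at most $K$ nonzero entries, so

$$\|(A_B^{-1}-I)(\hat b-\hat b')\|_\infty\le\eta D.$$

Take a row $i$ of weight $w$ in which $D$ is attained, and let $(t,h)$ and $(t',h')$ be its recorded witnesses. Then $|t-t'|\le\delta_w$. Subtract the two instances of (13), and use (7) with $\eta,\varrho^2\le1/8$. For all $1\le j\le M$, this gives

$$|h_j-h'_j-(\hat b_j-\hat b'_j)|\le\tfrac18D+4\delta_w+\tfrac18\|h-h'\|_\infty.$$

It follows that $\|h-h'\|_\infty\le(9D+32\delta_w)/7$. Taking $j=i$, where $|h_i-h_i'|\le\delta_w$, we then obtain $D\le8\delta_w$.

So the vectors with a given code lie in a cube of side $8\delta_w$. The probability is therefore at most

$$2^{K+1}J^K(8\delta_w/w)^K=2(16C_1J/K)^K\le2^{1-K}.\qquad□$$

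### 4.4 Complexity analysis

Call a sequence of $\nu_k$-points a *bounded-step run* if, for all $k\le l$,

$$x^ks^k\ge\gamma\mu_ke,\quad x^ls^l\le\Gamma\mu_ke,\quad x^{k+1}\le\Gamma x^k,\quad \mu_{k+1}\ge\mu_k/\Gamma,\quad\nu_{k+1}\le\nu_k.$$

**Theorem 1** *Let $0<\gamma\le1$ and $\Gamma\ge2$. There are $\Lambda(\gamma)>1$, $c(\gamma,\Gamma)>0$ and $n_0(\gamma,\Gamma)$ with the following property. For all even $n\ge n_0$ and all $2^{-\sqrt n}\le\sigma\le1/\log n$, there are base data and levels $\mu_-<\mu_+$, with $\mu_+/\mu_-\asymp\sigma^{-1/7}$, such that the following statements hold with probability at least $1-1/n$.*

*The smoothed instance has a unique optimal solution. Moreover, for every $\zeta\ge\|x^*+s^*\|_\infty$:*

*(a) every sequence satisfying (12) has $\mu_k>\mu_0/\Lambda$ for all $k\le c\sqrt n$;*

*(b) every bounded-step run from a level at least $\mu_+$ to a level at most $\mu_-$ has at least $c\sqrt n\log(1/\sigma)$ steps.*

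*Proof* In (6), choose the $\hat b_i$ independently and uniformly from their intervals. Put $J=\lfloor K/(32C_1)\rfloor$. By Lemmas 3 and 9, the instance is typical and has no $J$-covered weight, except with probability $n^{-2}+L2^{1-K}\le1/n$. These events are semialgebraic, hence measurable. By Fubini's theorem, some fixed $\hat b$ has failure probability at most $1/n$ over the noise alone. Lemmas 6 and 8 now give uniqueness and (a), with $J$ in place of $c\sqrt n$.

For (b), take the first point of level at most $\mu_+/\Gamma$. Its level is at least $\mu_+/\Gamma^2$, and all later levels are at most $\mu_+$. From here on, (a) applies to each block of $J$ steps that begins at a level at least $\mu_-$. Reaching $\mu_-$ therefore takes at least

$$J\Big\lfloor\log_\Lambda\frac{\mu_+}{\Gamma^2\mu_-}\Big\rfloor$$

steps. Since $\mu_+/\mu_-=2^L$, both claims follow for a suitable $c$. □

The bounds are tight. The classical short-step method produces a bounded-step run, for suitable constants, and crosses $[\mu_-,\mu_+]$ in $O(\sqrt n\log(1/\sigma))$ iterations [20]. When $\sigma$ is at most a fixed negative power of $n$, the bound in (b) has order $\sqrt n\log(n/\sigma)$. This is the order of the smoothed upper bound of [6] at accuracy $(\sigma/n)^{O(1)}$.

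By Lemma 2, part (a) covers the feasible short-step, predictor-corrector and long-step methods of [20], started at a well-centered point of the range. Part (b) allows any search direction, and weighted paths whose weights have bounded ratio.

Part (b) also applies to the full-step algorithm with $\theta\le1/2$, as long as $x,s>0$ and $v$ stays between fixed positive bounds. On these instances, that is possible throughout the range only if $\theta\sqrt n$ is bounded. In particular it is impossible for $\theta=0.2$.

## 5 Values for $\theta$

In this section, constants may depend on the kernel $\phi$.

### 5.1 An admissible update

The analysis in [11] bounds the residual part of the step by $\|x\|_1+\|s\|_1$. Lemma 5 allows a better estimate. Put

$$\Theta=(n^2/\sigma)^{1/3}.$$

If $\|\hat A\|\le1$, one may instead take $\Theta=\sqrt{n/\sigma}$ throughout this subsection. In both cases $\Theta\ge\sqrt n$.

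**Lemma 10** *Suppose that the conclusion of Lemma 5 holds. At a $\nu$-point with $\nu>0$ and $\|v^2-e\|\le1/2$, the scaled directions $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ from (2) satisfy*

$$\|d_x\|,\ \|d_s\|\le\|\phi'(v)\|+O(\theta\Theta).$$

*Proof* Rescale so that $\zeta=1$. Lemma 1 gives $\|x\|_1+\|s\|_1\le3n$. Let $u\in\operatorname{range}A^T$. At most $m/4$ entries of $s$ exceed $24$, so Lemma 5 gives $\|u\|_\infty=O(\|u/s\|/\sigma)$. For $t>0$, split the indices according to whether $s_j>t$. Then

$$\|u\|_1\le\frac{3n}t\|u\|_\infty+\sqrt{3nt}\,\|u/s\|.$$

With $t=(n/\sigma^2)^{1/3}$, this gives $\|u\|_1=O(\Theta\|u/s\|)$. If $\|\hat A\|\le1$, replace the first term by $\sqrt{3n/t}\,\|u\|$ and take $t=1/\sigma$. In the same way, $\|u\|_1=O(\Theta\|u/x\|)$ for $u\in\ker A$.

The spaces $(v/x)\ker A$ and $(v/s)\operatorname{range}A^T$ are orthogonal complements. Let $P$ be the orthogonal projection onto the first. By (2), $\Delta x+\theta\nu(e-x^*)\in\ker A$. So for $u\in\operatorname{range}A^T$,

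$$|d_x^T(vu/s)|=\theta|(e-x^*)^Tu|\le\theta\|u\|_1=O(\theta\Theta\|vu/s\|).$$

Hence $\|(I-P)d_x\|=O(\theta\Theta)$. Likewise $\|Pd_s\|=O(\theta\Theta)$. The claim follows from $d_x+d_s=-\phi'(v)$. □

**Theorem 2** *For every kernel there is $c_\phi>0$ with the following property. Let $\hat A$ be any base matrix and let $0<\sigma\le1$. With probability at least $1-2\exp(-m/6)$ over $A$, the following holds simultaneously for all $b,c,\zeta$ for which some optimal solution has $\|x^*+s^*\|_\infty\le\zeta$.*

*The full-step algorithm with $\theta=c_\phi/\Theta$ maintains $x,s>0$ and $\|v^2-e\|\le1/2$. Both $x^Ts$ and the residual norms are at most $\epsilon$ once the number of iterations is at least*

$$\frac{\Theta}{c_\phi}\log\frac{\max\{2n\zeta^2,\|r_b\|,\|r_c\|\}}{\epsilon}.$$

*Proof* We follow the one-step argument of [11, 15]. Let $f(t)=t^2-t\phi'(t)$. As $t\to1$,

$$\frac{f(t)-1}{t^2-1}\to1-\frac{\phi''(1)}2\in(-1,1).$$

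So there is $\rho<1$ such that $|f(t)-1|\le\rho|t^2-1|$ near $t=1$.

Let $\tau\le1/2$ be a small positive constant, and put $c_\phi=\tau^2$. Suppose that $\|v^2-e\|\le\tau$, as is true initially. Lemma 10 gives $\|d_x\|,\|d_s\|=O(\tau)$, so the next iterate is positive. Its scaled vector $v_+$ satisfies

$$(1-\theta)(v_+^2-e)=f(v)-e+\theta e+d_xd_s.$$

Since $\theta\sqrt n\le\tau^2$, we get $\|v_+^2-e\|\le\rho\tau+O(\tau^2)\le\tau$ for small $\tau$. This completes the induction.

After $k$ iterations, $\nu=(1-\theta)^k$ and $x^Ts\le2n\nu\zeta^2$, and the residuals are $\nu r_b$ and $\nu r_c$. □

### 5.2 The update cannot be increased

Let $(\log n)/n\le\sigma\le1/\log n$, and put $H=\lceil(\sigma n)^{2/3}\rceil$ and $D=n/H$. Then

$$H\to\infty,\qquad H\le n^{2/3},\qquad \sqrt H/D\asymp\sigma,\qquad \eta\sqrt n/H=o(1).\tag{14}$$

Take $\hat A=[I\ \ \hat T]$ and $\hat b=\hat\chi=e/2$. The matrix $\hat T$ has two kinds of columns:

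- $H$ columns $(e_1-e_0)/2$, with variables $z_j$;
- $m-H$ columns $\alpha e_1$, with variables $q_j$, where $\alpha=16H/(m-H)\asymp1/D$.

Write $x_B=(p_0,\dots,p_{m-1})$, $Z=\sum z_j$ and $Q=\sum q_j$.

Assume that the instance is typical. Its optimal solution has $x_B^*=\beta$ and $s_N^*=\chi$, and all other entries are zero. So $\zeta=1$ is admissible. Every row $F_i$ of $F$ has norm at most $\eta$. Moreover,

$$\|F_0\|=O(\sigma).\tag{15}$$

To see this, write $F=(A_B^{-1}-I)\hat T+A_B^{-1}(A_N-\hat T)$. The second term has norm at most $6\sigma$. The matrix $\hat T$ has two nonzero rows, each of norm $O(\sqrt H)$. So row $0$ of the first term has norm $O(\eta\sqrt{H/n})=O(\sigma)$.

Suppose that the full-step algorithm, with $\zeta=1$ and $0<\theta\le1/2$, satisfies

$$x,s>0\quad\text{and}\quad\|v^2-e\|\le1/2\qquad\text{whenever }\nu\ge1/n.\tag{16}$$

Between consecutive such iterates, $g=\Delta x/x+\Delta s/s$ has $\|g\|=O(1)$, and $x^+s^+\ge xs/6$. Hence each primal and dual variable changes by at most a constant factor per step.

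**Lemma 11** *Under (16), there is an iterate with $\nu\asymp1/H$ at which*

$$\lambda_0\asymp1/\sigma,\qquad \lambda_1\asymp s[z_j]\asymp D,\qquad s[q_j]\asymp1,\qquad p_i\asymp1\quad(i\ge2).$$

*Proof* Consider the iterates with $\omega:=H\nu\in[1/4,4]$. Lemma 1 gives $\|x_N\|_1+\|\lambda\|_1=O(D)$. By (14), all noise terms in (4) and (5) are $o(1)$. Thus $p_i=1/2+o(1)$ for $i\ge2$, and

$$\begin{aligned}2p_0&=1+Z-\omega+o(1),&p_0+p_1&=1+16\omega-\alpha Q+o(1),\\ 2s[z_j]&=1+\lambda_1-\lambda_0+o(1),&s[q_j]&=\tfrac12+\alpha\lambda_1+o(1).\end{aligned}$$

The last relation and (16) give $\alpha Q=(16\omega+o(1))/(\frac12+\alpha\lambda_1)$. Since $p_0+p_1>0$ and $1+16\omega\le20\omega$, we get $\alpha\lambda_1\ge1/4$. Therefore $\lambda_1\asymp D$ and $s[q_j]\asymp1$.

Some iterate has $2<\omega\le4$. There $Z\ge1/2$, so $s[z_j]=O(1)$ for some $j$. It follows that $\lambda_0\asymp D$, and hence $\lambda_0>1/\sigma$ by (14). A later iterate has $1/4<\omega\le1/2$. There $p_0\ge1/5$, so $\lambda_0=O(\nu)$.

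Since $\lambda_0$ changes by a bounded factor per step, some iterate in between has $\lambda_0\asymp1/\sigma=o(D)$. At that iterate $s[z_j]\asymp D$. □

**Theorem 3** *For every kernel there is $C_\phi$ with the following property. Let $n$ be even and sufficiently large, and let $(\log n)/n\le\sigma\le1/\log n$. For the base data above, with probability at least $1-n^{-2}$, the value $\zeta=1$ is admissible and (16) fails for every $\theta$ with*

$$C_\phi(\sigma/n^2)^{1/3}<\theta\le1/2.$$

*Proof* Assume that the instance is typical and that (16) holds. Consider the step taken from the iterate of Lemma 11. At that iterate,

$$p_0\asymp\nu\sigma,\qquad p_1\asymp z_j\asymp\nu/D,\qquad q_j\asymp\nu,\qquad\lambda_i\asymp\nu\quad(i\ge2).$$

Taking differences in (4) and (5) gives

$$\Delta x_B+T\Delta x_N=\theta\nu(\beta-e-Te),\tag{17}$$

$$\Delta s_N-T^T\Delta\lambda=\theta\nu(\chi-e+T^Te).\tag{18}$$

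The right side of (17) is $\theta\nu H(\frac12+o(1))$ in row $0$ and $O(\theta\nu H)$ in row $1$. By (14), all other entries on the right sides of (17) and (18) are $O(\theta)$. Put

$$U=\|\Delta x_N/x_N\|,\qquad W=\sqrt n\,|\Delta\lambda_1|/D,\qquad R=1+\theta\sqrt n.$$

Then $\|\Delta x_N\|=O(\nu U)$ and $|\Delta Z|=O(\nu\sqrt H\,U/D)=O(\nu\sigma U)$. We first show that $U=O(R)$.

For $i\ge2$, (17) gives $|\Delta p_i|=O(\theta+\eta\nu U)$. Since $\Delta s/s=g-\Delta x/x$ and $\eta\nu\sqrt n=o(1)$,

$$\eta\sum_{i\ge2}|\Delta\lambda_i|=O\big(\eta\nu(\sqrt n+n\theta+n\eta\nu U)\big)=o(R+U).$$

Also $\|F_0\||\Delta\lambda_0|=O(1)$ by (15), and $\eta|\Delta\lambda_1|=o(W)$ by (14). Thus (18) can be written as

$$\Delta s_N=\hat T^T\Delta\lambda+f,\qquad\|f\|=O(R)+o(U+W).$$

Lemma 11 and (14) give $\|(\hat T^T\Delta\lambda)/s_N\|=O(1+W)$. Hence $U=O(1+W+\|f\|)$, and so

$$U=O(R+W).\tag{19}$$

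Row $1$ of (17) gives $\alpha|\Delta Q|=O(\nu/D+\eta\nu U+\theta\nu H)$. This implies

$$|\Delta Q|=\nu\sqrt n\,\big(O(R)+o(U)\big).$$

On the other hand, summing over the variables $q_j$,

$$\Delta Q=\sum_jq_j\Big(g_j-\frac{f_j}{s[q_j]}\Big)-\alpha\Delta\lambda_1\sum_j\frac{q_j}{s[q_j]}.$$

The first sum is $O(\nu\sqrt n(1+\|f\|))$. The last term has absolute value $\asymp\nu\sqrt n\,W$. Therefore $W=O(R)+o(U+W)$. Together with (19), this gives $U+W=O(R)$.

Finally, row $0$ of (17) and (15) give

$$\tfrac13\theta\nu H\le|\Delta p_0|+\tfrac12|\Delta Z|+\|F_0\|\|\Delta x_N\|=O\big(\nu\sigma(1+\theta\sqrt n)\big).$$

Since $\sigma\sqrt n=o(H)$, we conclude that $\theta=O(\sigma/H)=O((\sigma/n^2)^{1/3})$. □

## 6 Concluding remarks

For problems with $n=2m$ and normalized columns, Gaussian noise of relative size $1/\log n$ improves the guarantee for the fixed-update full-step algorithm. The number of iterations per constant-factor reduction drops from $O(n)$ to $O(n^{2/3}\log^{1/3}n)$, and this order is exact in the Euclidean neighborhood. The same noise does not bring any bounded-step path-following method below $\sqrt n$. An explanation of nearly dimension-free iteration counts for these methods must therefore use some property of the instances other than the presence of noise.

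Theorem 1 concerns iterates of the given problem. It does not cover presolving or self-dual embeddings. Nor does it cover steps that change a variable by an unbounded factor, such as the nonlinear recentering of Jiang et al. [9], which needs only $O(\log(n/\epsilon))$ outer iterations. Purely random models, such as the one studied in [2], are a separate matter. Our statements are asymptotic, the constants have not been optimized, and we report no numerical experiments.

It remains open whether Theorem 1 extends to constant $\sigma$, or to base matrices of spectral norm one.
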